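# Promotion Cycles without Reference-Monotonicity: A Tight Guarantee and the Limits of Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing long-run average gain from a customer whose reference is the lowest of the last $\ell$ prices. Baek, Ma, and Mitrofanov proved that an "$\ell$-up-1-down" price cycle is optimal when the gain increases with the reference. We remove this assumption. For every nonnegative gain function, the best such cycle earns at least $\ell^2/(\ell^2+\ell-1)\ge 4/5$ of the optimum, and this ratio is tight for every $\ell$. The guarantee follows from an additive bound that vanishes for monotone gains, and so contains their theorem.

When $\ell$ is part of the input, it is NP-hard to guarantee a fraction $1-(1-\eta)/\ell$ of the optimum, for any fixed $\eta\in(0,1)$. Thus, unless P = NP, these cycles match the best polynomial-time guarantee up to lower-order terms. We also give an exact polynomial-time algorithm when monotonicity holds only for references below the offered price. For arbitrary nonnegative gains, we obtain an approximation scheme whose exponent has optimal order under Gap-ETH.

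## 1 Introduction

A discount sent today changes how a customer judges the offers that follow. Motivated by a deployment at an online retailer, Baek, Ma, and Mitrofanov [2025] model this through a *reference* $r$, the lowest price seen in the last $\ell$ days. Offering price $p$ earns a gain $g(r,p)$. Their main theorem assumes that $g$ is *reference-monotone*, meaning weakly increasing in $r$. It concludes that some optimal policy is *$\ell$-up-1-down*: the policy cycles through distinct prices, holding each increase for $\ell$ days and each decrease for one day.

A gain function estimated from data need not be monotone, and one entry in their own empirical check (their Table 2) has the opposite sign. Monotonicity may also fail for behavioral reasons, for instance if a very deep markdown makes the customer doubt the product. This raises three questions. How much can $\ell$-up-1-down policies lose without the assumption? When can the problem still be solved exactly? Can a more elaborate algorithm do better in general?

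We answer these questions in the three parts of the paper, outlined in Subsections 1.1–1.3. Throughout, $n$ is the number of feasible prices, $\mathsf{OPT}$ is the optimal long-run average gain, and $\mathsf{LUD}$ is the value of the best $\ell$-up-1-down policy.

### 1.1 Guarantee for Arbitrary Gains (details in Section 2)

**Main result.** We define a number $V\ge0$ that measures the violation of reference-monotonicity, and is zero exactly when the assumption holds. For every gain function, with smallest value $g_{\min}$, we prove
$$
\mathsf{OPT}-\mathsf{LUD}\le\frac{\ell-1}{\ell^2}\,\min\{V,\ \mathsf{LUD}-g_{\min}\}.
$$
The case $V=0$ is the theorem of Baek et al. For nonnegative gains, the second term gives the ratio $\ell^2/(\ell^2+\ell-1)$, however large the violation is. This ratio exceeds 89% for a one-week memory and 96% for a four-week memory.

**Proof technique.** We use the bias function of the $\ell$-up-1-down problem as a certificate against all policies. We show that it is nearly increasing. We then pair each offered price with a later reference, so that at least one pair in every $\ell$ cancels exactly.

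**Tightness.** For every $\ell$, an instance with two prices attains the bound.

### 1.2 Exact Optimization under One-sided Monotonicity (details in Section 3)

Suppose that $g(r,p)$ increases in $r$ only over references $r<p$, with no restriction on how the customer reacts to markdowns. Then $\ell$-up-1-down policies can be suboptimal. We prove that there is always an optimal *split* cycle, in which an $\ell$-day block may use a different price on its last day. This reduces the problem from $n^\ell$ states to $n(n+1)/2$ states and gives an exact polynomial-time algorithm.

### 1.3 Computational Limits (details in Section 4)

The relative loss of $\ell$-up-1-down policies on nonnegative gains is less than $1/\ell$. We prove that reducing it to $(1-\eta)/\ell$ is NP-hard for every fixed $\eta\in(0,1)$, with $\ell$ part of the input. This holds even if $g$ is monotone over references $r\ge p$. Hence one half of the original assumption suffices for tractability, while the other half does not unless P = NP.

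Under the Gap Exponential Time Hypothesis (Gap-ETH), the same improvement requires an exponent linear in $\ell$, as in brute-force optimization. It follows that our $n^{O(1/\varepsilon)}$-time approximation scheme has an exponent of optimal order under that hypothesis.

### 1.4 Related Work

**Dynamic pricing with reference effects.** The closest work is Baek et al. [2025]. We take from it the model, the $\ell$-up-1-down class and its Bellman equation, and the device of cutting a cycle at its low points. Our proof in Section 3 adapts their averaging over residue classes (their Lemma 4.8). They use classes modulo $\ell$. We first set aside a chain of prices that determines the final reference, and use classes modulo $\ell-1$ on the rest.

Nasiry and Popescu [2011] study references anchored on the lowest and the most recent price. Cohen et al. [2020] give a graph algorithm that is exponential in the memory, and prove NP-hardness when demand is a general function of past prices. Our hard instances have one product, stationary gains, and dependence on the past through a single minimum. Cohen-Hillel et al. [2023] study bounded-memory peak-end demand. They prove that high-low policies are optimal under dominance and price-dispersion conditions, give near-optimality guarantees beyond the dominance conditions, and show hardness for multiple items. Our main bound places no condition on demand.

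**Revenue management with repeated engagements.** Price cycles governed by minima over time windows also arise with strategic or patient customers [Besbes and Lobel, 2015; Lobel, 2020]. Those models derive revenue from customer valuations and waiting times, whereas our gain function is arbitrary.

**Hardness of approximation.** Our reduction starts from known hardness results for cliques, stated in Section 4. Its layout is inspired by the tiling reductions of Marx [2007] for lower bounds on approximation schemes, and by the version with inequality constraints of Marx and Sidiropoulos [2014].

## 2 Model and Main Result

### 2.1 Model and MDP Formulation

**Model.** Let $\mathcal P$ be a set of $n$ prices, $\ell\ge1$ a memory length, and $g:\mathcal P^2\to\mathbb R$ a gain function. Write $[a,b]$ for an interval of integers. The *window* of time $t$ is $W_t=[t-\ell,t-1]$, and the reference is $r_t=\min_{s\in W_t}p_s$. The objective is the long-run average of $g(r_t,p_t)$.

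Recording the last $\ell$ prices gives a deterministic Markov Decision Process (MDP) with $n^\ell$ states, in which every state is reachable from every other. Its optimal value $\mathsf{OPT}$ is therefore attained by a *price cycle*. We view a price cycle as a periodic sequence $(p_t)_{t\in\mathbb Z}$, and its *value* is its average gain over one period. We write one period as a string, with $p^k$ denoting $k$ copies of $p$.

**Definition 2.1** (Baek et al.). Let $k(r,p)=\ell$ if $r<p$, and $k(r,p)=1$ otherwise. A *generator* is a cyclic sequence $\rho_0,\ldots,\rho_{d-1}$ of distinct prices. Its *$\ell$-up-1-down cycle* offers each $\rho_i$ in turn, $k(\rho_{i-1},\rho_i)$ times, with indices modulo $d$.

At the end of each block, the price just offered is the lowest of the last $\ell$. The reference is thus $\rho_{i-1}$ throughout the block of $\rho_i$, and the value of the cycle is
$$
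\frac{\sum_i k(\rho_{i-1},\rho_i)\,g(\rho_{i-1},\rho_i)}{\sum_i k(\rho_{i-1},\rho_i)}. \tag{1}
$$
Let $\mathsf{LUD}$ be the maximum of (1) over generators.

### 2.2 Performance of $\ell$-up-1-down Policies

**Definition 2.2.** Let $G(r,p)=g(r,p)+(\ell-1)\,g(\min\{r,p\},p)$. This is the gain from offering $p^\ell$ immediately after $r^\ell$. The *violation* of $g$ is
$$
V=\max\{G(r,p)-G(r',p):\ r,r',p\in\mathcal P,\ r\le r'\}.
$$

The difference above equals $\ell\,(g(r,p)-g(r',p))$ when $r\le r'\le p$, and $g(r,p)-g(r',p)$ when $p\le r\le r'$. The remaining case is a sum of these two, obtained by passing through the reference $p$. Hence $V=0$ if and only if $g$ is reference-monotone.

**Theorem 2.3.** *For every finite $\mathcal P$, memory length $\ell$, and gain function $g$,*
$$
\mathsf{OPT}-\mathsf{LUD}\le\frac{\ell-1}{\ell^2}\,\min\{V,\ \mathsf{LUD}-g_{\min}\}. \tag{2}
$$
*In particular, $\mathsf{LUD}=\mathsf{OPT}$ if $g$ is reference-monotone, and*
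$$
\mathsf{LUD}\ge\frac{\ell^2}{\ell^2+\ell-1}\,\mathsf{OPT}\ge\frac45\,\mathsf{OPT}\qquad\text{if } g\ge0.
$$

### 2.3 Proof of Theorem 2.3

Write $\lambda=\mathsf{LUD}$ and $D=\min\{V,\lambda-g_{\min}\}\ge0$. Lemma 2.4 constructs a nearly increasing function on prices. Lemma 2.5 records how references evolve along an arbitrary cycle. We then combine the two.

**Lemma 2.4.** *There is a function $h:\mathcal P\to\mathbb R$ such that*
$$
k(r,p)\,(g(r,p)-\lambda)\le h(r)-h(p)\qquad\text{for all } r,p, \tag{3}
$$
$$
h(r)-h(r')\le D\qquad\text{whenever } r<r'. \tag{4}
$$

*Proof.* Give the complete directed graph on $\mathcal P$, including loops, the weights $w(r,p)=k(r,p)(g(r,p)-\lambda)$. By (1), no cycle has positive weight, and a best generator has weight zero. Fix a price $a$ on that generator. Let $h(r)$ be the largest weight of a nonempty walk from $r$ to $a$. Then $h(a)=0$ and
$$
h(r)=\max_{p}\{w(r,p)+h(p)\},
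$$
which gives (3).

Now let $r<r'$. Applying (3) to the pair $(r',r)$ gives $h(r)-h(r')\le\lambda-g_{\min}$. For the other bound, let $p$ attain the maximum for $h(r)$. Then
$$
h(r)-h(r')\le w(r,p)-w(r',p).
$$
If $p\le r$ or $p>r'$, the right side equals $G(r,p)-G(r',p)$. If $r<p\le r'$, it equals
$$
\ell g(r,p)-g(r',p)-(\ell-1)\lambda.
$$
This is at most $G(r,p)-G(r',p)$, because the constant cycle at $p$ shows $\lambda\ge g(p,p)$. In all cases $h(r)-h(r')\le V$. ∎

In a price cycle, call $t$ a *low point* if $p_t\le r_t$, and a *rise* otherwise. Every occurrence of the cycle's smallest price is a low point. A *run* is the stretch between two consecutive low points. We relabel these as $0$ and $L+1$, so that $1,\ldots,L$ are rises; possibly $L=0$. Over one period, the numbers $L+1$ add up to the length of the period.

For $t\in[1,L+1]$, the *parent* $\varphi(t)$ is the latest time in $W_t$ whose price equals $r_t$.

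**Lemma 2.5.** *In every run, the following hold for $t,t'\in[1,L+1]$.*

*(a) We have $p_0=r_1\le r_2\le\cdots\le r_{L+1}$ and $\varphi(t)\ge0$. Replacing the prices before time $0$ by $p_0$ changes neither $r_t$ nor $\varphi(t)$.*

*(b) If $r_t<r_{t'}$, then $\varphi(t)<t'-\ell\le\varphi(t')$.*

*(c) No price is the reference at more than $\ell$ of the times in $[1,L+1]$.*

*Proof.* (a) All prices in $W_0$ are at least $p_0$, and any $W_t$ containing a negative time also contains $0$. This gives $r_1=p_0$, $\varphi(t)\ge0$, and the last claim. At a rise $t$, we have $r_{t+1}\ge\min\{r_t,p_t\}=r_t$.

(b) By (a), $t<t'$. The time $\varphi(t)$ precedes $t'$ and has a price below $r_{t'}$, so it precedes $W_{t'}$.

(c) Suppose $t'\ge t+\ell$. Then $s=\varphi(t')$ lies in $[t,L]$ and is a rise. Hence $r_{t'}=p_s>r_s\ge r_t$. ∎

*Completing the proof of Theorem 2.3.* Take any price cycle, with period $T$. By (3),
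$$
g(r_t,p_t)-\lambda\le
\begin{cases}
h(r_t)-h(p_t),& t\text{ a low point},\\
\big(h(r_t)-h(p_t)\big)/\ell,& t\text{ a rise}.
\end{cases}
$$
Sum over one period. At a low point $t$, assign $h(r_t)$ to the run ending there, and $-h(p_t)$ to the run starting there. A run then receives
$$
S=h(r_{L+1})-h(p_0)+\frac1\ell\sum_{t=1}^L\big(h(r_t)-h(p_t)\big)
=\frac1\ell\sum_{s=1-\ell}^{L}\big(h(b_s)-h(a_s)\big),
$$
where $a_s=p_{\max\{s,0\}}$ and $b_s=r_{\min\{s+\ell,L+1\}}$.

The time $\max\{s,0\}$ lies in the window of $\min\{s+\ell,L+1\}$. Hence $b_s\le a_s$, and by (4) each term of the last sum is at most $D$. We next count terms that vanish.

If $s\le0$, then $b_s\ge p_0=a_s$ by Lemma 2.5(a), so the term vanishes. Any $\ell$ consecutive times in $[1,L]$ form a window $W_t$ with $t\le L+1$. For $s=\varphi(t)$ we have $\min\{s+\ell,L+1\}\ge t$, so $b_s\ge r_t=a_s$, and this term also vanishes.

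The number of nonzero terms is therefore at most
$$
L-\lfloor L/\ell\rfloor\le(L+1)\,\frac{\ell-1}{\ell}.
$$
Thus $S\le(L+1)D(\ell-1)/\ell^2$. Adding over the runs and dividing by $T$ proves (2).

If $g\ge0$, then $D\le\lambda$, so $\mathsf{OPT}\le(1+(\ell-1)/\ell^2)\lambda$. Finally, $(\ell-1)/\ell^2\le1/4$. ∎

### 2.4 Computational Consequences; Tightness

For computational statements, gains are rational and cycles may be output in run-length notation. In a directed graph with rewards and positive durations on its arcs, a cycle maximizing total reward divided by total duration can be found in polynomial time [Megiddo, 1979]. By (1), this finds the best generator.

**Corollary 2.6.** *For $g\ge0$ and $\varepsilon\in(0,1)$, a price cycle of value at least $(1-\varepsilon)\mathsf{OPT}$ can be found in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* If $\ell\ge1/\varepsilon$, use the best generator, since $\ell^2/(\ell^2+\ell-1)>1-1/\ell$. Otherwise, find an optimal cycle in the original MDP, which has at most $n^{1/\varepsilon}$ states. ∎

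**Proposition 2.7.** *For every $\ell\ge2$ and $v\in[0,1]$, there is a nonnegative instance with two prices in which $\mathsf{LUD}=1$, $V=\mathsf{LUD}-g_{\min}=v$, and (2) is an equality. For $v=1$, the ratio $\mathsf{LUD}/\mathsf{OPT}$ equals $\ell^2/(\ell^2+\ell-1)$.*

*Proof.* Let $\mathcal P=\{1,2\}$ and
$$
g(1,1)=g(2,2)=1,\qquad g(1,2)=1+v/\ell,\qquad g(2,1)=1-v.
$$
The $\ell$-up-1-down cycles are $1$, $2$, and $12^\ell$, each of value $1$. Also $g_{\min}=1-v$, and $G(1,p)-G(2,p)=v$ for both $p$. In the cycle $12^{\ell-1}$ the reference is always $1$, so its value is $1+v(\ell-1)/\ell^2$. This meets the bound (2). ∎

Proposition 2.7 also shows that monotonicity cannot simply be dropped from the theorem of Baek et al. Their Example 4.6 was meant to show this, but in that example the 2-up-1-down cycle $12233$ attains the optimal value $1$ as well.

## 3 Exact Optimization under One-sided Monotonicity

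### 3.1 Characterization of Optimal Policies

**Definition 3.1.** A gain function is *markup-monotone* if $g(r,p)\le g(r',p)$ whenever $r\le r'<p$. It is *markdown-monotone* if this inequality holds whenever $p\le r\le r'$.

Reference-monotonicity implies both properties. The instances of Proposition 2.7 are markup-monotone, so a larger class of policies is needed under that assumption alone. We assume $\ell\ge2$ in this section, since Theorem 2.3 is exact for $\ell=1$.

**Definition 3.2.** The *split graph* has a state $(x,q)$ for each pair of prices $x\le q$. It has two kinds of moves.

- A *short move* starts at a state $(q,q)$ and offers any price $q'$ once. It earns $g(q,q')$ and leads to $(\min\{q,q'\},q')$.
- A *long move* starts at any state $(x,q)$ and offers $(x')^{\ell-1}q'$, where $x'>q$ and $q'$ is arbitrary. It earns $(\ell-1)g(x,x')+g(q,q')$ and leads to $(\min\{x',q'\},q')$.

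The moves have durations $1$ and $\ell$. A *split cycle* is the price cycle offered along a simple directed cycle of this graph.

To see that the rewards are correct, say that a history is in state $(x,q)$ if its last price is $q$ and the minimum of its last $i$ prices is $x$ for every $i\in[2,\ell]$. A short move has reference $q$. In a long move, each copy of $x'$ has reference $x$, and $q'$ has reference $q$. Each move leaves the history in the stated next state.

Thus every closed walk gives a price cycle whose value is the walk's reward divided by its duration. The $\ell$-up-1-down cycles are the split cycles that use only long moves with $x'=q'$ and short moves with $q'\le q$.

**Theorem 3.3.** *If $\ell\ge2$ and $g$ is markup-monotone, then some split cycle is optimal. It can be found in time polynomial in $n$, $\log\ell$, and the encoding length of $g$.*

### 3.2 Proof of Theorem 3.3

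We replace each run by a walk in the split graph. Certain times are marked and kept, and the others are divided into $\ell-1$ colors. One color is then copied in place of all the others. The following example illustrates the construction.

**Example 3.4.** Let $\ell=3$, and consider the run below, where the two 1's are low points:
$$
\underline1\,2\,4\,\underline3\,5\,6\,\underline4\,\underline1.
$$
The underlined prices are found by following parents back from the last time. The other prices alternate between two colors, $(2,5)$ and $(4,6)$. The two candidate replacements are
$$
\underline1\,2\,2\,\underline3\,5\,5\,\underline4\,\underline1
\qquad\text{and}\qquad
\underline1\,4\,4\,\underline3\,6\,6\,\underline4\,\underline1.
$$
Every underlined price keeps its reference. This matters at the final markdown, where we have no monotonicity to use.

Define the *excess* of a walk as its reward minus $\mathsf{OPT}$ times its duration. For a time $t$ in a price cycle, let $e_t=g(r_t,p_t)-\mathsf{OPT}$.

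**Lemma 3.5.** *Suppose $g$ is markup-monotone. For every run, the split graph has a nonempty walk from $(p_0,p_0)$ to $(p_{L+1},p_{L+1})$ with excess at least $\sum_{t=1}^{L+1}e_t$.*

*Proof.* Follow parents back from $L+1$ to obtain *marks*
$$
0=t_0<t_1<\cdots<t_{m+1}=L+1,\qquad t_i=\varphi(t_{i+1}).
$$
Put $q_i=p_{t_i}$. Then $r_{t_{i+1}}=q_i$ for $i\le m$, and $q_0<\cdots<q_m\ge q_{m+1}$.

By Lemma 2.5(a), we may give the times $1-\ell,\ldots,-1$ the price $p_0$. Number the unmarked times in $[1-\ell,L]$ consecutively, and color them by their number modulo $\ell-1$.

For $0\le i\le m$, the window $W_{t_{i+1}}$ contains $t_i$. It contains no earlier mark, because earlier marks have prices below $q_i$. It therefore contains exactly one time of each color. All its prices are at least $q_i$, and those after $t_i$ are strictly greater, by the definition of a parent.

Fix a color, and let $u_i$ be its time in $W_{t_{i+1}}$. Starting from $(q_0,q_0)$, make the following moves for $i=0,\ldots,m$:

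- if $u_i<t_i$, the short move offering $q_{i+1}$;
- if $u_i>t_i$, the long move offering $(p_{u_i})^{\ell-1}q_{i+1}$.

Each time of this color in $[1,L]$ is used by exactly one long move. The state before move $i$ is $(x_i,q_i)$, where $x_0=q_0$ and, for $i\ge1$,
$$
x_i=\begin{cases}
\min\{p_{u_{i-1}},q_i\},&\text{if move } i-1\text{ is long},\\
q_{i-1},&\text{if move } i-1\text{ is short}.
\end{cases}
$$
We check by induction that each move is available, and bound its reward.

**Case 1: move $i$ is short.** We need $x_i=q_i$, which is clear for $i=0$. For $i\ge1$, the window $W_{t_{i+1}}$ excludes $t_{i-1}$, so $t_{i-1}<u_i<t_i$. Hence $u_i=u_{i-1}$, and move $i-1$ was long. Since $p_{u_i}\ge q_i$, we get $x_i=q_i$.

**Case 2: move $i$ is long.** The move is available because $p_{u_i}>q_i$. We claim that $r_{u_i}\le x_i$. Since $t_i\in W_{u_i}$, we have $r_{u_i}\le q_i$, which settles $i=0$.

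For $i\ge1$, the times $u_{i-1}$ and $u_i$ are consecutive in their color. Exactly $\ell-2$ unmarked times lie strictly between them.

- If move $i-1$ was long, the only mark between them is $t_i$. Then $u_{i-1}=u_i-\ell\in W_{u_i}$, so $r_{u_i}\le\min\{p_{u_{i-1}},q_i\}=x_i$.
- If move $i-1$ was short, the marks between them are $t_{i-1}$ and $t_i$. Then $u_{i-1}=u_i-\ell-1$, so $t_{i-1}\in W_{u_i}$ and $r_{u_i}\le q_{i-1}=x_i$.

This proves the claim. Now $r_{u_i}\le x_i\le q_i<p_{u_i}$, so markup-monotonicity gives $g(x_i,p_{u_i})\ge g(r_{u_i},p_{u_i})$.

In both cases, $q_{i+1}$ earns $g(q_i,q_{i+1})$, its original gain. The walk ends at $(q_{m+1},q_{m+1})$ because $q_{m+1}\le q_m$. Its excess is at least
$$
\sum_{i=1}^{m+1}e_{t_i}+(\ell-1)\sum_{\substack{u\in[1,L]\\ u\text{ has the chosen color}}}e_u.
$$
The average of this expression over the $\ell-1$ colors is $\sum_{t=1}^{L+1}e_t$. Some color therefore gives the required walk. ∎

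*Completing the proof of Theorem 3.3.* Apply Lemma 3.5 to every run in one period of an optimal cycle. The walks join into a closed walk of nonnegative excess. Decompose it into simple cycles. One of them has nonnegative excess, and so gives an optimal split cycle.

The split graph has $n(n+1)/2$ states and $O(n^4)$ moves. The ratio-cycle algorithm of Subsection 2.4 therefore finds an optimal split cycle in polynomial time. ∎

## 4 Computational Limits

### 4.1 Hardness of Improving the Guarantee

Let $\omega(H)$ be the clique number of a simple graph $H$ with $N$ vertices. We use two published results.

- **(H1)** For every constant $M>1$, given $H$ and $\kappa$, it is NP-hard to distinguish $\omega(H)\ge\kappa$ from $\omega(H)\le\kappa/M$ [Feige et al., 1996; Arora and Safra, 1998; Arora et al., 1998].
- **(H2)** Assuming Gap-ETH, there are constants $\delta,r_0>0$ such that, for all integers $q\ge r\ge r_0$, no algorithm distinguishes $\omega(H)\ge q$ from $\omega(H)<r$ in time $O_{q,r}(N^{\delta r})$ [Chalermsook et al., 2017, Theorem 5.1].

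Gap-ETH asserts that, for some constants $\alpha,\beta>0$, no randomized algorithm running in time $O(2^{\alpha m})$ distinguishes satisfiable 3-SAT formulas with $m$ variables and $O(m)$ clauses from those in which every assignment violates more than a $\beta$ fraction of the clauses.

**Theorem 4.1.** *Fix $\eta\in(0,1)$. Consider the task of computing a number between $\big(1-\frac{1-\eta}{\ell}\big)\mathsf{OPT}$ and $\mathsf{OPT}$, where $\ell$ is given in unary and $g$ is markdown-monotone with values in $\{0,1,1+1/\ell\}$.*

*(a) This task is NP-hard.*

*(b) Assuming Gap-ETH, it cannot be done in time $f(\ell)\,n^{o(\ell)}$ for any function $f$.*

Taking $\eta=1/2$ and $\varepsilon=1/(2\ell)$ shows that, under Gap-ETH, no approximation scheme runs in time $f(1/\varepsilon)\,n^{o(1/\varepsilon)}$. Thus the exponent in Corollary 2.6 has optimal order.

### 4.2 Proof of Theorem 4.1

We arrange the prices into tracks, each ending in a reference that permits a small bonus. A track can be entered midway, but the entry costs as much as the track's whole bonus. Tracks that are followed from their beginning must stay in the same order, and this forces them to describe a clique.

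**Prices.** Take a graph $H$ on $[1,N]$ and integers $\kappa,M\ge2$. Set
$$
K=M\kappa,\qquad \ell=MK.
$$
There are $K$ *tracks*. Track $c\in[1,K]$ has *type* $\gamma(c)\in[1,\kappa]$, where $\gamma(c)\equiv c\pmod\kappa$. Its prices are the following tuples, whose first coordinate is their *level*:

- $(2j-1,v,c,u)$ and $(2j,-v,c,u)$, for $j\in[1,\kappa]$ and vertices $u,v$, where we require $v=u$ if $j=\gamma(c)$, and $v$ adjacent to $u$ if $j\ne\gamma(c)$;
- $(i,0,c,0)$, for $2\kappa<i\le2\kappa+c$.

Call the last price $z_c=(2\kappa+c,0,c,0)$. Order all tuples lexicographically, and add a smallest price $\bot$ and a largest price $\top$. Numerical prices can be assigned by rank. We have $n\le2+K(2\kappa N^2+K)$.

**Gains.** Call $(r,p)$ a *link* in either of two situations:

- $r=\bot$ and $p$ has level $1$;
- $r=(i,\sigma,c,u)$ and $p=(i+1,\sigma',c,u')$, where $u'=u$ if $i<2\kappa$, and additionally $\sigma'=-\sigma$ if $i<2\kappa$ is odd.

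Define
$$
g(r,p)=\begin{cases}
1+1/\ell,& p=\top\text{ and } r=z_c\text{ for some } c,\\
1,& (r,p)\text{ is a link, or } p=\bot,\\
0,&\text{otherwise}.
\end{cases}
$$
We call the extra $1/\ell$ a *bonus*. Links and bonuses require $r<p$. So $g(r,p)$ does not depend on $r$ over $r\ge p$, and $g$ is markdown-monotone.

**Lemma 4.2.** *If $\omega(H)\ge\kappa$, then $\mathsf{OPT}\ge1+(1-4/M)/\ell$.*

*Proof.* Let $v_1,\ldots,v_\kappa$ be a clique. For each track $c$, define
$$
\pi_{c,2j-1}=(2j-1,v_j,c,v_{\gamma(c)}),\qquad \pi_{c,2j}=(2j,-v_j,c,v_{\gamma(c)})
$$
for $j\in[1,\kappa]$. Let $\pi_{c,i}=(i,0,c,0)$ for $2\kappa<i\le2\kappa+c$, and $\pi_{c,i}=\top$ for larger $i$. Consecutive prices of this sequence form links up to $z_c$.

The cycle offers $\bot$, followed by rounds $i=1,\ldots,2\kappa+K+1$. Round $i$ is the following string of length $\ell$:
$$
(\pi_{1,i})^{\ell-K+1}\,\pi_{2,i}\cdots\pi_{K,i}.
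$$
The price $\bot$ earns $1$. Round $1$ has reference $\bot$, so each of its prices earns $1$.

The prices other than $\top$ appear in weakly increasing order. In later rounds, the reference is therefore the oldest price other than $\top$ in the window. The window begins at the same position of the previous round. Hence a price $\pi_{c,i}\ne\top$ with $i\ge2$ has reference $\pi_{c,i-1}$ and earns $1$.

The price $\top$ occurs exactly in the first $\ell-K+c$ positions of round $2\kappa+c+1$, for $c\in[1,K]$. In the preceding round, tracks below $c$ offer $\top$ and track $c$ offers $z_c$. All these positions thus have reference $z_c$ and earn a bonus.

Every time earns at least $1$, and there are at least $K(\ell-K)$ bonuses. The period is $1+\ell(2\kappa+K+1)\le\ell(K+3\kappa)$. The value is therefore at least
$$
1+\frac1\ell\cdot\frac{K(\ell-K)}{\ell(K+3\kappa)}=1+\frac1\ell\cdot\frac{M-1}{M+3}\ge1+\frac{1-4/M}{\ell}.
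$$
∎

**Lemma 4.3.** *For every $H$, we have $\mathsf{OPT}\le1+2\omega(H)/(\kappa\ell)$.*

*Proof.* Write $\omega=\omega(H)$. It suffices to prove, for every run of every price cycle, that
$$
\sum_{t=0}^{L}\big(g(r_t,p_t)-1\big)\le\frac{2\omega L}{\kappa\ell}. \tag{5}
$$

**Step 1: only complete tracks contribute.** Bonuses occur only at rises. Call track $c$ *active* if $r_t=z_c$ for some $t\in[1,L]$. By Lemma 2.5(c), the bonuses earned at reference $z_c$ total at most $1$.

For an active track, fix such a time $t$ and follow parents back, starting from $\varphi(t)$, whose price is $z_c$. Suppose the current time has a price in track $c$ and a nonzero gain. Its reference and price then form a link, so it is a rise. Its parent's price is either one level lower in track $c$, or $\bot$. The process ends in one of two ways.

- It reaches a time in $[0,L]$ with a price in track $c$ and gain $0$. That time contributes $-1$ to (5), which offsets the track's bonuses. Different tracks give different times, since their prices are disjoint.
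- It reaches the price $\bot$, which is a low point and hence is at time $0$. We then call the track *complete*.

The left side of (5) is thus at most the number of complete tracks. We may assume there is at least one. A complete track $c$ comes with times
$$
0=s_{c,0}<s_{c,1}<\cdots<s_{c,2\kappa+c+1}\le L,\qquad s_{c,i}=\varphi(s_{c,i+1}).
$$
The prices $\pi_{c,i}:=p_{s_{c,i}}=r_{s_{c,i+1}}$, for $0\le i\le2\kappa+c$, form a path of links from $\bot$ to $z_c$.

**Step 2: complete tracks describe a clique.** Let $c<c'$ be complete. At level $2\kappa+1$ we have $\pi_{c,2\kappa+1}<\pi_{c',2\kappa+1}$ by the lexicographic order.

Suppose $\pi_{c,i}<\pi_{c',i}$ for some $i\in[2,2\kappa+1]$. Lemma 2.5(b) gives $s_{c,i}<s_{c',i}$. Lemma 2.5(a) then gives $\pi_{c,i-1}\le\pi_{c',i-1}$, and this is strict because the tracks differ. By induction, track $c$ lies below track $c'$ at every level in $[1,2\kappa]$.

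At levels $2j-1$ and $2j$, let the second coordinates be $v,-v$ on track $c$, and $v',-v'$ on track $c'$. The ordering gives $v\le v'$ and $-v\le-v'$, so $v=v'$. All complete tracks therefore use the same vertex $v_j$ for each $j$.

The fourth coordinate of track $c$ is constant over levels $1,\ldots,2\kappa$. By the definition of its prices, this vertex equals $v_{\gamma(c)}$ and is adjacent to $v_j$ for every $j\ne\gamma(c)$. So the types of the complete tracks index a clique, and there are at most $\omega$ such types.

**Step 3: counting.** Let $c$ be the largest complete track. By Step 2, the number of complete tracks is at most
$$
\omega\lceil c/\kappa\rceil\le\omega(c+\kappa)/\kappa.
$$
For $0\le i<2\kappa+c$, we have $r_{s_{c,i+1}}<r_{s_{c,i+2}}$. Lemma 2.5(b) gives $s_{c,i+2}-s_{c,i}>\ell$. Consequently,
$$
L\ge\ell\left\lfloor\frac{2\kappa+c+1}{2}\right\rfloor\ge\frac{\ell(c+\kappa)}2.
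$$
The number of complete tracks is thus at most $2\omega L/(\kappa\ell)$, proving (5). ∎

*Completing the proof of Theorem 4.1.* Fix an integer $M>7/\eta$. If $\omega(H)\le\kappa/M$, then Lemma 4.3 shows that the output is at most $1+2/(M\ell)$. If $\omega(H)\ge\kappa$, then Lemma 4.2 and $\ell\ge M$ show that the output is at least
$$
\Big(1-\frac{1-\eta}{\ell}\Big)\Big(1+\frac{1-4/M}{\ell}\Big)\ge1+\frac{\eta-5/M}{\ell}>1+\frac{2}{M\ell}.
$$
The output therefore distinguishes the two cases.

We may assume $2\le\kappa\le N$, so the construction takes polynomial time, and (H1) gives (a).

For (b), take $\kappa=Mr$. Then $\ell=M^3r$ and $n=O_r(N^2)$. An algorithm running in time $f(\ell)n^{o(\ell)}$ would distinguish $\omega(H)\ge Mr$ from $\omega(H)<r$ in time $O_r(N^{o(r)})$. This contradicts (H2) for large $r$. ∎

## 5 Conclusion

The case for $\ell$-up-1-down policies does not rest on reference-monotonicity. On nonnegative gains, their worst-case relative loss is exactly $(\ell-1)/(\ell^2+\ell-1)$. Unless P = NP, no polynomial-time algorithm improves the leading term $1/\ell$. Monotonicity on markups alone restores exact tractability, provided that the last day of a block may use its own price.

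Two limitations remain. The hardness result does not exclude a polynomial-time improvement of order $o(1/\ell)$. It also uses many prices, so faster exact algorithms may exist for small price menus with long memories.
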